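# The Best Ordering of Backups in Asynchronous Dynamic Programming Is NP-Hard to Approximate Within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous dynamic programming (DP) may back up states in any order, and much research has sought rules for choosing that order well. We determine what such rules can guarantee in undiscounted stochastic optimal path problems with $n$ states, starting from the zero evaluation function. Blind sweeps never need more than $n$ times as many backups as the best ordering. We prove that, unless P = NP, no polynomial-time rule improves this factor to $n^{1-\varepsilon}$ for any $\varepsilon>0$. This holds with two actions per state and a single reward at the goal, even when the rule is given the model and the optimal evaluation function. The same factor applies to finding a smallest optimal partial policy. It also applies to choosing backups that settle one start state from non-overestimating costs, when immediate costs may have $O(\log^2 n)$ bits. For evaluating a single policy we prove the weaker bound $n^{c/\log\log n}$, assuming the Exponential Time Hypothesis. Our main construction also shows that the minimum satisfying assignment of a monotone circuit of size $n$ is NP-hard to approximate within $n^{1-\varepsilon}$.

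## 1 Introduction

Barto, Bradtke, and Singh [3] placed real-time learning and control on the foundation of asynchronous DP. A central benefit of this view is freedom of choice. Convergence survives almost any selection of the states to be backed up, so the selection can be devoted to speed. They observed that a well-informed ordering can accelerate convergence, that a teacher can supply one, and that an optimal partial policy may be found while many states are ignored. They also listed several competing principles for selecting states, and left open how to combine them.

Behind these observations is one question: *how close can an efficient rule come to the ordering that a perfect teacher would choose?* For deterministic problems there are good answers, given by Dijkstra's algorithm and A\*. For stochastic problems there are many useful rules, but we know of no general comparison between any of them and the best ordering.

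In this article we answer the question in the worst case. Gauss-Seidel DP, which makes no choices, is within a factor $n$ of the best ordering. We construct problems on which $O(n^2)$ backups always suffice, but on which it is NP-hard to tell whether $n^{1+\varepsilon}$ suffice or $n^{2-\varepsilon}$ are needed. Unless P = NP, therefore, *no polynomial-time rule has a guarantee better than that of blind sweeping by any fixed power of $n$*. The difficulty does not come from ignorance of the solution, because in these problems the optimal evaluation function is a known constant.

Section 2 reviews earlier work, and Section 3 defines schedules and proves the guarantee for sweeps. Section 4 contains the main theorem. Section 5 treats the non-overestimating initial costs used in real-time DP, and Section 6 treats problems with no choice of action. Section 7 describes the construction behind Sections 4 and 5. We discuss the scope of the results in Section 8. The proofs of the theorems are in the appendices.

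## 2 Background

Prioritized sweeping [20, 21, 26] selects states according to how much their costs are expected to change. Other methods use partitions of the state set [27], its strongly connected components [7], or generalizations of Dijkstra's rule [19]. Real-time DP [3] and LAO\* [14] concentrate on states reachable from a start state under a greedy policy. The model for a guarantee about such methods is the theorem of Dechter and Pearl [8]: with a consistent heuristic, and apart from ties, A\* expands only states that every admissible search algorithm must expand.

Lower bounds on orderings are known in restricted settings. Eppstein [10] studied shortest-path relaxation in an order fixed without seeing the edge costs. Florescu, Peres, and Rácz [11] determined the least number of single-site diffusion steps needed to spread mass on several families of graphs. Neither result concerns rules that may inspect an arbitrary problem in full.

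The closest earlier work on Markovian decision problems comes from verification. Chadha and Viswanathan [5] showed that a smallest counterexample to a probabilistic safety property cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. A related problem asks for a satisfying assignment of a monotone circuit with as few ones as possible. Alekhnovich et al. [1] and Dinur and Safra [9] proved hardness factors of the same order for it, and Hirahara [15] obtained $n^{1/(\log\log n)^{O(1)}}$ for a version with several formulas. Polynomial factors follow from an average-case conjecture [6]. Umans [25] proved NP-hardness with a polynomial factor, later improved by Ta-Shma, Umans, and Zuckerman [23], for a variant in which the circuit accepts a monotone set but may contain negations. That variant does not serve our purpose, because every DP backup is a monotone operation.

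We take from Umans the idea of encoding an assignment by its neighbors in an unbalanced expander. Hashing was used by Marx [18] to make circuits monotone in parameterized reductions. Checking a long computation through a sequence of short claims is familiar from interactive proofs [12]. Our contribution is a way to check Umans' encoding using only minimization and averaging, with polynomial size and a sufficiently large probability of detecting a false claim. The result of Section 6 uses different ideas, related to the hardness of finding shortest common supersequences [17, 24].

## 3 Schedules and Sweeps

We consider undiscounted stochastic optimal path problems with $n$ non-goal states and an absorbing goal state of cost zero. Action $u\in U(i)$ incurs immediate cost $c_i(u)$ and leads to state $j$ with probability $p_{ij}(u)$. In all of our problems every policy is proper, so asynchronous DP converges to the optimal evaluation function $f^*$ [4]. Backing up state $i$ means performing the assignment

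$$f(i)\leftarrow\min_{u\in U(i)}\Big[c_i(u)+\sum_j p_{ij}(u)f(j)\Big].$$

A *schedule* is a finite sequence of states, which are backed up one after another. The initial evaluation function is always zero. The *error* at state $i$ is $e(i)=|f(i)-f^*(i)|$, and $N(\eta)$ denotes the length of a shortest schedule that leaves every error at most $\eta$.

Two kinds of problems concern us. In a *positive-cost problem*, all immediate costs at non-goal states are positive, so the zero function is non-overestimating. In a *goal-reward problem*, the controller receives a reward of one (a cost of $-1$) on entering the goal, and nothing otherwise. Then $f^*(i)=-1$ at every non-goal state. All errors start at one, and a backup acts on them by

$$e(i)\leftarrow\min_{u\in U(i)}\sum_{j\ \text{non-goal}}p_{ij}(u)\,e(j).\tag{1}$$

**Proposition (Sweeps):** In both kinds of problems, inserting backups into a schedule never increases any final error. Hence $N$ Gauss-Seidel sweeps leave every error at most as large as does any schedule of length $N$.

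*Proof:* Let $T$ be the synchronous DP operator. In a positive-cost problem, $f\le Tf$ and $f\le f^*$ hold initially. A backup replaces $f$ by a function $f'$ with $f\le f'\le Tf$, so $f'\le Tf'$ and $f'\le f^*$. Thus every backup raises $f$ without passing $f^*$. Since backups are monotone maps, an inserted backup cannot lower the final function. For goal-reward problems, reverse the inequalities. Finally, $N$ sweeps contain every schedule of length $N$ as a subsequence. Q.E.D.

By an *ordering rule* we mean an algorithm that receives the complete model, $f^*$, and a tolerance $\eta$, and then names the states to back up. It may spend polynomial time on each choice, and this time is not charged to it. Its *competitive ratio* is $\rho(n)$ if it always reaches the tolerance within $\rho(n)N(\eta)$ backups. By the proposition, sweeping has competitive ratio $n$.

## 4 Ordering Backups in Problems with Delayed Reward

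Our main result states that this ratio is essentially the best available.

**Theorem 1 (Ordering):** For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases, given a goal-reward problem with at most two actions per state and at most two successors per action:

1. for every $\eta\in(0,1/2]$, some schedule of at most $n^{1+\varepsilon}\ln(1/\eta)$ backups leaves all errors at most $\eta$;
2. for every $\eta\in(0,1/2]$, every schedule of at most $n^{2-\varepsilon}\ln(1/\eta)$ backups leaves the errors of all non-goal states above $\eta$.

On the problems constructed, Gauss-Seidel DP with a known state order needs $O(n^2\ln(1/\eta))$ backups in both cases.

The proof is in Appendix B. Because the gap is present at every tolerance, it applies to the asymptotic rate of convergence as well as to the first halving of the error. Because the second case leaves *all* errors large, it also applies when only a start state matters.

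**Corollary 1:** Unless P = NP, no deterministic ordering rule has competitive ratio $O(n^{1-\varepsilon})$ on goal-reward problems, for any $\varepsilon>0$. The same holds for the expected number of backups of a randomized rule, unless NP $\subseteq$ BPP.

*Proof:* Apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$ and with $\eta=1/2$. Simulate the rule for $\lfloor n^{2-\varepsilon/3}\ln 2\rfloor$ backups in exact arithmetic. For large $n$, it reaches the tolerance in the first case, and it cannot do so in the second. For a randomized rule, use Markov's inequality. Q.E.D.

The same problems answer a question about memory. A *partial policy* specifies actions on a subset of the states, called its domain. It *succeeds* if, from a given start state, it reaches the goal without visiting a non-goal state outside its domain.

**Corollary 2 (Partial Policies):** For every $\varepsilon>0$, it is NP-hard to distinguish goal-reward problems in which some partial policy with at most $n^\varepsilon$ states succeeds with probability one from those in which every partial policy with at most $n^{1-\varepsilon}$ states succeeds with probability at most $n^{\varepsilon-1}$.

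This is also proved in Appendix B. A very small optimal partial policy may therefore exist although one cannot efficiently find a useful policy much smaller than the complete table.

## 5 Non-Overestimating Initial Costs

In a goal-reward problem the initial costs are too high. Trial-based real-time DP starts instead from costs that are too low, and this is what allows it to abandon states [3]. The task of the backups is then to show that the alternatives to an optimal action are worse. Choosing backups for this task is equally hard.

**Theorem 2 (Non-Overestimating Costs):** For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases, given an acyclic positive-cost problem with a start state $s$:

1. some schedule of at most $n^\varepsilon$ backups makes $f(s)=f^*(s)$ and makes the optimal action the only greedy action at $s$;
2. every schedule that backs up at most $n^{1-\varepsilon}$ distinct states leaves $f(s)\le f^*(s)/2$ and leaves a suboptimal action as the only greedy action at $s$.

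The problems constructed have at most two actions per state, transition probabilities in $\{0,1/2,1\}$, and immediate costs between $2^{-O(\log^2n)}$ and $1$.

The proof is in Appendix C. One backward sweep of $n$ backups solves these problems exactly, so the factor is again essentially tight. The problems satisfy the hypotheses of the Trial-Based Real-Time DP Theorem of [3]. Unless P = NP, no polynomial-time variant of that algorithm can guarantee to back up fewer than $n^{1-\varepsilon}$ times the least possible number of states, even if it may inspect the whole model free of charge.

## 6 Evaluating a Single Policy

In Theorems 1 and 2, a good schedule must decide which states to neglect. One might hope that the difficulty vanishes when there is one action per state and all that remains is to sequence the backups. Part of it persists. The Exponential Time Hypothesis (ETH) [16] implies that satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $2^{o(v)}$.

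**Theorem 3 (Policy Evaluation):** Consider goal-reward problems with one action per state. Unless P = NP, no polynomial-time algorithm approximates $N(1/2)$ within any constant factor. There is a constant $c>0$ such that, under ETH, none approximates it within $n^{c/\log\log n}$. The same bounds apply to the competitive ratio of deterministic ordering rules.

The proof is in Appendix D. With one action, Equation 1 also describes the errors when the reward at the goal is replaced by a cost of one. Theorem 3 therefore holds for convergence from either side.

## 7 Decision Graphs

Theorems 1 and 2 both come from one construction. A *decision graph* is a finite acyclic directed graph with a root. Every node other than a leaf has at most two children and is either a *choice node* or a *chance node*. A *strategy* selects a child at every choice node. At a chance node, a child is drawn according to given positive probabilities.

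For a set $Y$ of leaves, let $\mathrm{miss}(i,Y)$ be the least probability, over strategies, that a path starting at node $i$ ends at a leaf outside $Y$. This quantity is the minimum of its values at the children of a choice node, and their weighted average at a chance node.

**Lemma (Gap):** For every $\varepsilon>0$ there is a polynomial-time algorithm that transforms a 3-CNF formula into a decision graph with $n$ nodes and depth $O(\log^2n)$ such that:

1. if the formula is satisfiable, then under some strategy at most $n^\varepsilon$ nodes can be reached from the root;
2. if it is unsatisfiable, then $\mathrm{miss}(\text{root},Y)\ge n^{-\varepsilon}$ for every set $Y$ of at most $n^{1-\varepsilon}$ leaves.

The number $n$ can be made to exceed any given constant.

The proof is in Appendix A, and its idea is as follows. Each assignment to a block of variables is encoded by a small set of leaves. Expansion ensures that even a fairly large set $Y$ contains most of the encodings of only polynomially many assignments to each block. A node cannot remember an assignment, but it can remember a random fingerprint of logarithmic length, which identifies one member of a list this short.

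The strategy must therefore answer all questions about a block consistently with one listed assignment, or risk being caught. A claim about a block is reduced to a claim about one of its halves, and a fresh fingerprint is drawn each time. Claims thus stay short, and each halving costs only a constant factor in the probability of detection.

Reading choice nodes as OR gates and chance nodes as AND gates gives a monotone circuit whose inputs are the leaves. It accepts $Y$ exactly when $\mathrm{miss}(\text{root},Y)=0$. The lemma therefore has the following consequence.

**Corollary 3 (Monotone Circuits):** For every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the least number of ones in a satisfying assignment of a monotone circuit of size $n$.

## 8 Discussion

Asynchronous DP allows a well-informed scheduler to save a factor of nearly $n$ over sweeping. We have shown that, unless P = NP, an efficient scheduler cannot be guaranteed to obtain any fixed polynomial part of this saving. Knowing the model does not help, and neither does knowing the optimal evaluation function. The obstacle is that the value of a group of backups can depend on whether the paths through them keep returning to the same small set of states, and it is hard to recognize when they can be made to do so.

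These are worst-case results, and they are consistent with the success of prioritized and real-time methods in practice. They imply that a strong guarantee relative to the best ordering must use further properties of the problem.

Our theorems also have specific limits. In Theorem 1 every policy is optimal, and the difficulty lies in finding one along which information can be propagated cheaply. Theorem 2 uses immediate costs of very different sizes, and we do not know whether it holds with unit costs. We have not treated a fixed discount factor. For a single policy, the true threshold lies between $n^{c/\log\log n}$ (under ETH) and $n$, and we have not located it.

# Appendices

## A Proof of the Gap Lemma

Fix an integer $r\ge2$, to be chosen at the end. By padding, assume that the formula has $v$ variables and at most $v$ clauses, where $v\ge8r$ is a power of two. Put

$$h=v^r,\qquad q=v^{r+2},\qquad L=h^r=v^{r^2},\qquad Q=2vL^2 .$$

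All four numbers are powers of two.

### A.1 Encodings and fingerprints

We use the following result.

**Theorem (Guruswami, Umans, and Vadhan [13], Theorem 3.3):** Let $E$ be an irreducible polynomial of degree $v$ over $\mathbb F_q$. For a polynomial $x$ of degree less than $v$ and $j\in\mathbb F_q$, let

$$\Gamma_j(x)=\big(x(j),\ (x^h\bmod E)(j),\ \dots,\ (x^{h^{r-1}}\bmod E)(j)\big)\in\mathbb F_q^r .$$

For every set $X$ of at most $h^r$ such polynomials, the set $\{(j,\Gamma_j(x)):x\in X,\ j\in\mathbb F_q\}$ has at least $\big(q-(v-1)(h-1)r\big)|X|$ elements.

With our parameters the lower bound is at least $3q|X|/4$. The fields and $E$ can be constructed deterministically in polynomial time [22].

Identify an assignment $x\in\mathbb F_2^v$ with the polynomial having these coefficients. Since $h$ is a power of the characteristic, each $\Gamma_j$ is additive: $\Gamma_j(x+x')=\Gamma_j(x)+\Gamma_j(x')$. Two other kinds of additive maps are needed. These are the coordinates $\pi_k(x)=x_k$ and the *fingerprints* $g_\xi(x)=x(\xi)$, for $\xi\in\mathbb F_Q$. We call a map of any of the three kinds a *test*. For fixed $r$, there are polynomially many tests, each with polynomially many possible values.

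Split $\{1,\dots,v\}$ in half repeatedly, and call the resulting $2v-1$ intervals *blocks*. A string is *supported on* block $I$ if it is zero outside $I$. We write $x_I$ for the result of setting the coordinates of $x$ outside $I$ to zero. The leaves of our first graph, $G$, are the triples

$$(I,j,t),\qquad I\text{ a block},\quad j\in\mathbb F_q,\quad t\in\mathbb F_q^r .$$

Given a set $Y$ of at most $L$ leaves, let $X_I$ be the set of strings $x$ supported on $I$ such that $(I,j,\Gamma_j(x))\in Y$ for at least $q/2$ values of $j$. Two facts about these lists are needed.

*(a) Each list has fewer than $L$ members.* Otherwise take $L$ members of $X_I$. They generate at least $3qL/4$ distinct leaves $(I,j,\Gamma_j(x))$. At most $L$ of these lie in $Y$, and at most $qL/2$ lie outside $Y$. This is impossible because $q>4$.

*(b) For any two blocks, a uniformly random fingerprint is one-to-one on each of the two lists with probability at least $1/2$.* There are fewer than $L^2$ pairs of distinct strings belonging to the same list. Each pair collides for fewer than $v$ values of $\xi$, and $vL^2/Q=1/2$.

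### A.2 The graph $G$

A *claim* is a tuple $(I;\varphi,a;\psi,b)$, where $I$ is a block, $\varphi$ and $\psi$ are tests, and $a$ and $b$ are possible values of these tests. There is one node for each claim. We describe the graph as a sequence of moves, with one auxiliary node for each partial sequence of moves from a claim or from the root.

*From the root:*

1. Chance draws $\xi$ uniformly.
2. The strategy chooses $w\in\mathbb F_Q$.
3. Chance draws a clause uniformly.
4. The strategy chooses one of its literals, say the one requiring $x_k=b$.

The path continues at the claim $(\{1,\dots,v\};g_\xi,w;\pi_k,b)$.

*From a claim $(I;\varphi,a;\psi,b)$ whose block has halves $I_0$ and $I_1$:*

1. Chance draws $\xi$ uniformly.
2. The strategy chooses $w_0,w_1\in\mathbb F_Q$.
3. Chance draws one of three cases with equal probability: $\theta=\varphi$; $\theta=\psi$; or $\theta=\Gamma_j$ with $j$ uniform.
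4. The strategy chooses values $t_0,t_1$ for the test $\theta$. They must sum to $a$ in the first case and to $b$ in the second. They are unrestricted in the third.
5. Chance draws uniformly among the claims $(I_0;g_\xi,w_0;\theta,t_0)$ and $(I_1;g_\xi,w_1;\theta,t_1)$ and, in the third case only, the leaf $(I,j,t_0+t_1)$.

*From a claim whose block is a single coordinate:* The strategy chooses a string $x$ supported on $I$ with $\varphi(x)=a$ and $\psi(x)=b$. Chance draws $j$ uniformly, and the path ends at $(I,j,\Gamma_j(x))$. If there is no such string, the path ends at a uniformly random leaf.

Finally, replace each node having more than two children by a balanced binary tree of nodes of the same kind, preserving the probabilities. For fixed $r$, the graph has polynomial size and depth $O(\log^2v)$, and it can be built in polynomial time. It has between $L$ and $v^{r^2+3r+4}$ leaves.

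### A.3 Satisfiable formulas

Let $x$ be a satisfying assignment. Let the strategy answer according to $x$. At the root it chooses $w=g_\xi(x)$ and a true literal. At a claim it chooses $w_e=g_\xi(x_{I_e})$ and $t_e=\theta(x_{I_e})$ for $e=0,1$. At a single coordinate it chooses $x_I$.

By induction and additivity, every claim reached satisfies $\varphi(x_I)=a$ and $\psi(x_I)=b$, so these moves are legal. Every leaf reached has the form $(I,j,\Gamma_j(x_I))$. There are at most $2vq\le v^{r+4}$ such leaves.

### A.4 Unsatisfiable formulas

Fix $Y$ with $|Y|\le L$. Call a claim *false* if no $x\in X_I$ satisfies both $\varphi(x)=a$ and $\psi(x)=b$. We show by induction on $d$ that a false claim with $|I|=2^d$ has

$$\mathrm{miss}(\text{claim},Y)\ge\tfrac12\,36^{-d}.\tag{2}$$

Let $d=0$. Any legal string lies outside $X_I$, so more than half of its leaves lie outside $Y$. If there is no legal string, a random leaf lies outside $Y$ with probability at least $1-L/q^{r+1}\ge1/2$.

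Let $d>0$. By (b), with probability at least $1/2$ the fingerprint $g_\xi$ is one-to-one on $X_{I_0}$ and on $X_{I_1}$. Suppose that it is.

If some $w_e$ is the fingerprint of no member of $X_{I_e}$, then the next claim about $I_e$ is false whatever else happens. Chance moves to it with probability at least $1/3$.

Otherwise let $x^e$ be the unique member of $X_{I_e}$ with fingerprint $w_e$, and put $x=x^0+x^1$. Since the present claim is false, either $\varphi(x)\ne a$, or $\psi(x)\neq b$, or $x\notin X_I$. With probability at least $1/6$, step 3 therefore produces one of the following:

- the first case, with $\varphi(x)\ne a$;
- the second case, with $\psi(x)\ne b$;
- the third case, with $(I,j,\Gamma_j(x))\notin Y$.

If the strategy now chooses $t_e\ne\theta(x^e)$ for some $e$, the next claim about $I_e$ is false, by the uniqueness of $x^e$. If instead $t_e=\theta(x^e)$ for both $e$, then $t_0+t_1=\theta(x)$. This is illegal in the first two cases, and in the third it names a leaf outside $Y$. Either way, step 5 moves to a false claim or to a leaf outside $Y$ with probability at least $1/3$. The product of the three probabilities is $1/36$, which proves Equation 2.

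At the root, with probability at least $1/2$ the fingerprint is one-to-one on the list of the full block. At most one listed assignment then has fingerprint $w$. If there is none, every ensuing claim is false. If there is one, it violates some clause. Chance draws that clause with probability at least $1/v$, and every literal of it leads to a false claim. Hence

$$\mathrm{miss}(\text{root},Y)\ge\frac1{4v}\,36^{-\log_2v}\ge v^{-7}.\tag{3}$$

### A.5 Composition

The graph $G$ has many more nodes than leaves, which we remedy by composition. Choose an integer $k$, depending only on $r$, such that $G$ has at most $v^k$ nodes. Let $G_1=G$. Form $G_\ell$ from $G$ by replacing each leaf with the root of a separate copy of $G_{\ell-1}$. The number $n$ of nodes of $G_k$ satisfies

$$v^{kr^2}\le n\le v^k\cdot v^{k(r^2+3r+4)}=v^{k(r^2+3r+5)},$$

and its depth is $O(\log^2n)$.

If the formula is satisfiable, use the strategy of Section A.3 in every copy. It reaches at most $v^k\cdot v^{k(r+4)}\le n^{(r+5)/r^2}$ nodes.

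If it is unsatisfiable, then every set $Y$ of at most $L^\ell$ leaves of $G_\ell$ has $\mathrm{miss}(\text{root},Y)\ge v^{-7\ell}$. For $\ell=1$ this is Equation 3. For $\ell>1$, at most $L$ copies of $G_{\ell-1}$ contain more than $L^{\ell-1}$ members of $Y$. By Equation 3, every strategy enters one of the other copies with probability at least $v^{-7}$, and the induction hypothesis applies there.

Finally, $L^k\ge n^{r^2/(r^2+3r+5)}$ and $v^{-7k}\ge n^{-7/r^2}$. Taking $r$ large enough for the given $\varepsilon$ completes the proof. Q.E.D.

## B Proofs of Theorem 1 and Corollary 2

Assume $\varepsilon<1$. Apply the Gap Lemma with $\varepsilon'=\varepsilon/4$ to obtain a graph with $n_0$ nodes, where $n_0$ is large. Turn it into a goal-reward problem as follows. A choice node has one action for each child, and a chance node has one random action. Every leaf leads to a new state $z$. From $z$ the system enters the goal with probability $1/n_0$ and otherwise moves to the root. Thus $n=n_0+1$, and every policy is proper.

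*Satisfiable formulas.* Let $R$ be the set of at most $n_0^{\varepsilon'}$ nodes reachable under the strategy of the lemma. A *round* backs up $z$ and then the nodes of $R$, children before parents. The set $R$ contains all children of its chance nodes and a child of each of its choice nodes. By Equation 1, every node of $R$ therefore ends the round with error at most $e(z)$. Consequently $e(z)\le(1-1/n_0)^t$ after $t$ rounds.

Perform $\lceil n_0\ln(1/\eta)\rceil$ rounds, and then back up every node once, children before parents. All errors are now at most $\eta$. The number of backups is at most $7n_0^{1+\varepsilon'}\ln(1/\eta)\le n^{1+\varepsilon}\ln(1/\eta)$.

Taking $R$ to be the set of all nodes gives the stated bound for Gauss-Seidel DP, whatever the formula.

*Unsatisfiable formulas.* Put $\delta=n_0^{-\varepsilon'}$ and $\rho=1/(n_0\delta)$, so that $1/n_0\le\rho\le1/2$. Cut an arbitrary schedule into segments of $B=\lfloor n_0^{1-\varepsilon'}\rfloor$ backups, of which the last may be shorter.

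Consider one segment. Let $Y$ be the set of leaves that it backs up, and let $\mu$ be the least error among non-goal states when it begins. Define

$$w(z)=\mu(1-\rho),\qquad w(i)=\mu\big(1-\rho+\rho\,\mathrm{miss}(i,Y)\big)\quad\text{for each node }i .$$

We show that $e\ge w$ throughout the segment. This holds at the beginning because $w\le\mu$. Since Equation 1 is monotone, it suffices to check that applying it to $w$, at any state backed up in the segment, does not lower $w$.

At choice and chance nodes, $w$ is unchanged because $\mathrm{miss}$ satisfies the same recursion. At a leaf in $Y$, we have $w(i)=w(z)$. At $z$, the lemma gives $\mathrm{miss}(\text{root},Y)\ge\delta$, and so

$$\Big(1-\frac1{n_0}\Big)w(\text{root})\ \ge\ \mu\Big(1-\frac1{n_0}\Big)\Big(1-\rho+\frac1{n_0}\Big)\ =\ \mu\Big(1-\rho+\frac{\rho-1/n_0}{n_0}\Big)\ \ge\ w(z).$$

Each segment thus leaves the least error at least $1-\rho\ge\exp(-2\rho)$ times what it was. After $t$ backups, every error is at least $\exp(-2\rho(1+t/B))$. If $t\le n^{2-\varepsilon}\ln(1/\eta)$, then

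$$2\rho(1+t/B)\le2n_0^{\varepsilon'-1}+4n_0^{2\varepsilon'-2}\,n^{2-\varepsilon}\ln(1/\eta).$$

For large $n_0$, the right side is less than $\ln(1/\eta)$ for all $\eta\le1/2$. This proves Theorem 1.

For Corollary 2, take $z$ as the start state. In the satisfiable case, the strategy on $R\cup\{z\}$ succeeds with probability one. In the unsatisfiable case, consider a partial policy with at most $n^{1-\varepsilon}\le n_0^{1-\varepsilon'}$ states. Each pass from the root leaves its domain with probability at least $\delta$. Its success probability $P$ therefore satisfies $P\le1/n_0+(1-\delta)P$, which gives $P\le\rho\le n^{\varepsilon-1}$. Q.E.D.

## C Proof of Theorem 2

Apply the Gap Lemma with $\varepsilon/2$, and let $D$ be the depth of the resulting graph. Put

$$\lambda=2^{-D},\qquad\kappa=\frac{\lambda}{2(D+1)}.$$

This time we exchange the roles of choice and chance. A chance node becomes a state with one deterministic action for each child. A choice node becomes a state with one action, which moves to a uniformly random child. All these actions cost $\kappa$. Each leaf moves to the goal at cost one.

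A new start state $s$ has two actions. *Stop* moves to the goal at cost $\lambda$, and *enter* moves to the root at cost $\kappa$. Entering costs more than one in total, so stopping is optimal and $f^*(s)=\lambda$. Let $d(i)$ be the length of a longest path from node $i$ to a leaf.

*Satisfiable formulas.* Back up the nodes reachable under the strategy of the lemma, children before parents. We claim that each receives a cost of at least $2^{-d(i)}$. A leaf receives cost one. At a former chance node, all children have been backed up, so the minimum over them has the required size. At a former choice node, the selected child has been backed up and has weight at least $1/2$, and the other child has nonnegative cost.

Hence $f(\text{root})\ge\lambda$. One backup of $s$ now gives $f(s)=\lambda$, and *stop* is the only greedy action. At most $n^\varepsilon$ backups were used.

*Unsatisfiable formulas.* Let $Y$ be the set of leaves backed up by a schedule that involves at most $n^{1-\varepsilon}$ distinct states. Call node $i$ *blocked* if $\mathrm{miss}(i,Y)>0$. By the lemma, the root is blocked.

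We claim that $f(i)\le\kappa\,d(i)$ at all times for every blocked node. This holds initially, and a blocked leaf is never backed up. A blocked former chance node has a blocked child, and its backup takes a minimum over its children. A blocked former choice node has only blocked children, and its backup averages over them. Every backup therefore preserves the claim.

It follows that *enter* always appears to cost at most $\kappa(D+1)=\lambda/2$. So $f(s)\le f^*(s)/2$, and *enter* is the only greedy action. Q.E.D.

## D Proof of Theorem 3

### D.1 Schedules as supersequences

With one action per state, the problem is a Markov chain. The *run* from a state is the random sequence of non-goal states visited, starting with that state. A word *covers* a run if it contains the run as a subsequence.

If the letters of a word $\sigma$ are backed up from last to first, then the final error at $i$ is the probability that $\sigma$ fails to cover the run from $i$. To see this, write $\sigma=j\sigma'$ and use induction. A run from $i\ne j$ is covered by $\sigma$ exactly when it is covered by $\sigma'$. A run from $j$ is covered by $\sigma$ exactly when its remainder is covered by $\sigma'$, which is Equation 1.

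Covering can be decided by matching each state of the run to its earliest available occurrence. The position reached in the word depends only on the past of the run, so the Markov property applies to this matching.

A *module* is a chain with a designated entry state and an exit, which plays the role of the goal. A module is:

- *$(c,\delta)$-fast* if some word of length at most $c$ covers the run from each state with probability at least $1-\delta$;
- *$(c,\delta)$-slow* if every word of length less than $c$ covers the run from the entry with probability at most $\delta$.

Placing $R$ copies of a module *in series* identifies each exit with the next entry. Series have two properties.

*(i)* If the module is $(c,\delta)$-fast, then the series is $(Rc,R\delta)$-fast. This follows by concatenating words.

*(ii)* Suppose that every word shorter than $c$ fails to cover the run from the entry with probability at least $p$. Then for $0<\alpha<1$ the series is $((1-\alpha)Rc,\ \exp(-\alpha Rp))$-slow. Indeed, a word shorter than $(1-\alpha)Rc$ gives fewer than $c$ letters to more than $\alpha R$ copies, and the runs through the copies are independent.

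### D.2 One level of the construction

By the PCP theorem [2], there are constants $0<a<b<1$ and a polynomial-time reduction from 3-CNF formulas to graphs with the following property. If the graph has $m$ vertices, then it has a vertex cover of size at most $am$ when the formula is satisfiable, and none smaller than $bm$ otherwise. We may assume that $m$ is large. Fix a small $\alpha>0$ and a large integer $C$ such that

$$(1-\alpha)^2\,\frac{C-1}{C+9}\cdot\frac{1+b}{1+a}>1.\tag{4}$$

Put $\delta=m^{-8}$ and $\ell=\lceil\log_2m\rceil$. Let $M$ be a module that is $(c,\delta)$-fast in the satisfiable case and $(c',\delta)$-slow in the unsatisfiable case, where $c\ge1$. We may round $c'$ up to an integer. We transform $M$ in three steps.

*Step 1.* Take a copy $M_u$ for each vertex $u$, and a new entry state that leads to a uniformly random copy. On leaving $M_u$, the chain enters the copy of each neighbor of $u$ with probability $m^{-5}$, and otherwise it exits.

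In the satisfiable case, let $W$ be a smallest vertex cover. Write the entry state, then the fast words of the copies in $W$, then those of the other copies, and then those of $W$ again. For every edge, the words of its ends appear in both orders. A run visits more than two copies with probability at most $m^{-8}$. The new module is therefore $((m+am+1)c,\ 3m^{-8})$-fast.

In the unsatisfiable case, consider a word shorter than $(1+b)mc'$. We show that it fails with probability at least $m^{-6}/2$. If some copy has fewer than $c'$ letters, the word fails with probability at least $(1-\delta)/m$, which is enough.

Otherwise fewer than $bm$ copies have $2c'$ or more letters. Some edge $\{u,w\}$ then joins two copies that each have at least $c'$ and fewer than $2c'$ letters. Name its ends so that the $c'$-th letter of $M_u$, at position $p$, comes after the $c'$-th letter of $M_w$. Fewer than $c'$ letters of $M_u$ precede $p$, and fewer than $c'$ letters of $M_w$ follow $p$.

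With probability $m^{-6}$, the run begins by passing through $M_u$ and then $M_w$. To cover it, the word must cover the first pass before $p$ or the second pass after $p$. Each of these events has probability at most $\delta$. The word thus fails with probability at least $m^{-6}(1-2\delta)\ge m^{-6}/2$.

*Step 2.* Place $m^7$ copies of this module in series. By (i) and (ii), the result is $(c_1,3/m)$-fast or $(c_1',\delta)$-slow in the respective cases, where

$$c_1=m^7(m+am+1)\,c,\qquad c_1'=(1-\alpha)m^7(1+b)m\,c' .$$

Here we used $\exp(-\alpha m/2)\le\delta$.

*Step 3.* It remains to restore the failure probability $\delta$ in the satisfiable case without losing the gap. Form a loop: on leaving the module of Step 2, the chain re-enters it with probability $1/2$ and otherwise exits. Then place $2^{C\ell}$ copies of this loop in series.

In the satisfiable case, each repetition of the fast word takes the run out of a loop with probability at least $(1-3/m)/2$, from whatever state it has reached. Using $(C+9)\ell$ repetitions for each loop, the total failure probability is at most

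$$2^{C\ell}\,2^{-(C+9)\ell}\,(1+3/m)^{(C+9)\ell}\le\delta .$$

In the unsatisfiable case, let $t=(C-1)\ell$, and consider a word with fewer than $tc_1'$ letters for one loop. With probability at least $2^{-t}$, the run makes $t$ or more passes. Given the past, each pass consumes fewer than $c_1'$ letters with probability at most $\delta$. The word therefore fails with probability at least $2^{-t}(1-\delta)^t\ge2^{-t-1}$. By (ii), the series is $((1-\alpha)2^{C\ell}tc_1',\ \delta)$-slow, since $\exp(-\alpha2^{\ell-1})\le\delta$.

Together, the three steps produce a module that is $(Fc,\delta)$-fast or $(Sc',\delta)$-slow, where

$$F=2^{C\ell}(C+9)\ell\,m^7(m+am+1),\qquad S=(1-\alpha)^2\,2^{C\ell}(C-1)\ell\,m^7(1+b)m .$$

By Equation 4, $S/F\ge\beta$ for some constant $\beta>1$ and all large $m$. The number of states grows by a factor between $2^{C\ell}m^8$ and $m^{C+9}$.

### D.3 Iteration

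Start from a single state that exits at once, which is both $(1,0)$-fast and $(1,0)$-slow. Apply the construction $k$ times, and let the final exit be the goal. The chain has $n$ states, with $2^k\le n\le m^{(C+9)k}$, and it can be built in time polynomial in $n$.

For a satisfiable formula, $N(1/2)\le F^k\le n^2$. For an unsatisfiable one, $N(1/2)\ge S^k\ge\beta^kF^k$.

Constant values of $k$ give NP-hardness for every constant factor. Next let the formula have $v$ variables, and take $k=\lceil\sqrt v\,\rceil$. Since $m$ is polynomial in $v$, we have $n=2^{O(\sqrt v\log v)}$ and $\log m=O(\log\log n)$. Hence $\beta^k>n^{c/\log\log n}$ for a constant $c>0$. A polynomial-time approximation within this factor would decide satisfiability in time $2^{o(v)}$.

Finally, since $F^k\le n^2$, an ordering rule with either of these competitive ratios could be simulated for long enough to separate the two cases in time polynomial in $n$. Q.E.D.
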